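\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Static Overlapping Blocks Match Randomized\\ Block-Diagonal Preconditioning on Every Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-diagonal preconditioning can be made faster by an unbounded factor if the $n$ coordinates are reassigned to the $K$ workers at random in every iteration. We prove that, for every positive definite matrix, one fixed assignment with polylogarithmic overlap recovers this entire gain. If repartitioning converges at rate $\rho$, then there are $K$ blocks of size $O(\frac nK\log^4\frac n\rho)$ that converge at rate at least $\rho$ with the same step size. Their preconditioner also dominates the expected randomized preconditioner up to an absolute constant. We assume nothing about incoherence, sparsity or the conditioning of the blocks. Since the preconditioner is fixed, the data never moves, and conjugate gradients reduces the iteration count from order $1/\rho$ to order $1/\sqrt\rho$. We also show that an overlap nearly logarithmic in $n/\rho$ can be necessary. The main tool is a sparsification theorem for monotone matrix-valued set functions, proved with a rounding process that is controlled by von Neumann entropy.
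\end{abstract}

\section{Introduction}

Suppose that $K$ workers are to solve
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is smooth and convex and its curvature is described by a positive definite matrix $H$. A standard approach gives each worker $n/K$ coordinates, lets it take a Newton step inside its block, and averages the steps. This is gradient descent preconditioned by $H_\cP$, the block-diagonal part of $H$ under the partition $\cP$.

Following experiments of \citet{syscd}, \citet{ml} analyzed the variant in which $\cP$ is redrawn uniformly at random in every iteration. They showed that on quadratics this \emph{repartitioning} converges at the rate
\begin{equation}
\rho:=\frac1K\lambda_{\min}\big(\E[H_\cP^{-1}]H\big).
\label{eq:rho}
\end{equation}
This rate can exceed that of every fixed partition by an arbitrarily large factor. The gain has three costs. The data must follow the coordinates, which is why they confine the method to shared memory. Every iteration meets new blocks, so factorizations cannot be reused. Finally, the preconditioner keeps changing, so standard conjugate gradients does not apply.

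It is therefore natural to ask whether the fresh randomness is needed. The matrix $\E[H_\cP^{-1}]$ is an average over exponentially many blocks, and $\rho$ may be determined by very rare ones. It is not clear that a few blocks can replace them all.

We show that $K$ blocks always can, provided that they may overlap slightly. For every $H$ there are $K$ fixed blocks, each larger than $n/K$ by a factor $O(\log^4(n/\rho))$, whose rate is at least $\rho$ (Theorem~\ref{thm:main}). The only general bound we know of comes from matrix concentration and has the factor $O(\log n/(K\rho))$. The dependence on the rate thus improves exponentially. The fixed blocks avoid all three costs above, and they admit full acceleration on every matrix (Corollary~\ref{cor:acc}). Up to a $\log\log$ factor, the exponent $4$ cannot be lowered below $1$ (Theorem~\ref{thm:lower}).

The result is an existence theorem. The blocks depend on $H$, as they must, and we do not give a fast procedure to find them. The bound is informative when $K$ exceeds the overlap factor. For the regime in which repartitioning is fastest we also give an explicit result that uses one random block (Theorem~\ref{thm:shared}).

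\section{Background}

\subsection{Static and Random Blocks}

Distributed block methods such as CoCoA \citep{cocoa} keep one partition for the whole run. The number $\rho$ in \eqref{eq:rho} is also the rate of the serial method that minimizes over one uniformly random block in each step \citep{sdna,gr}. In that setting \citet{tu} separated random blocks from all fixed partitions. They also gave an accelerated method that takes $O(\sqrt{\nu/\rho}\log(1/\varepsilon))$ steps, where $\nu\in[K,1/\rho]$ is a second-moment parameter. Their bound on $\nu$ is of order $K$ when all blocks are well conditioned. Among their open questions are a sharper bound on $\nu$, and a way to sample coordinates in a distributed system without heavy communication. Our result sidesteps both by changing the blocks: it achieves $\nu\le K$ with no resampling.

Fixed overlapping blocks are the basis of additive Schwarz methods \citep{tw}. The classical theory of these methods uses the geometry of an underlying differential equation. Here $H$ is arbitrary.

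\subsection{Reusing Sampled Blocks}

By the matrix Chernoff inequality \citep{tropp}, a pool of $O(\rho^{-1}\log n)$ random blocks retains the rate $\rho/2$. Distributing the pool over $K$ workers gives the factor $O(\log n/(K\rho))$ quoted above. Spectral sparsification \citep{bss,shs} gives a weighted pool of $O(n)$ blocks, whose total size is $O(n^2/K)$.

The closest result we know is the block memoization of \citet{dnry}, which builds on \citet{dy}. They show that $\tilde O(K)$ sampled blocks retain their convergence guarantee. That result applies after a randomized Hadamard transform, which mixes all coordinates and destroys sparsity, and it uses regularized block solves. The guarantee it preserves is a lower bound on the rate in terms of the spectrum. We keep the given coordinates and match the true rate of each instance.

\subsection{Random Subsets and Entropy}

Our general theorem is related in spirit to the spread lemma and to the Kahn--Kalai theorem \citep{alwz,fknp,pp}. Those results show how a slightly denser random set, together with a small core, can realize an increasing event. A matrix inequality involves a continuum of such events, one for each direction, and a union bound over directions is too costly. Our proof does not use those theorems.

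We do borrow three ideas. Keeping an item with a probability that reflects its current importance is the principle of online row sampling \citep{cmp}. Following an entropy along a martingale of measures is the principle of localization schemes \citep{ce}. The regularizer $\tr\sigma^{1-1/s}$ was used for sparsification by \citet{alo}.

\section{Method}

\subsection{Notation}

Throughout, $H\in\R^{n\times n}$ is positive definite, $K\ge2$ divides $n$, and $\cP$ is a uniformly random partition of $[n]$ into $K$ blocks of equal size. Logarithms are natural, and $O(\cdot)$ hides absolute constants.

For $S\subseteq[n]$, let $H_S^\dagger$ be the inverse of the principal submatrix of $H$ on $S$, padded with zeros to size $n\times n$. Then $H_\cP^{-1}=\sum_{S\in\cP}H_S^\dagger$. The matrix
\begin{equation}
P(S):=H^{1/2}H_S^\dagger H^{1/2}
\label{eq:proj}
\end{equation}
is the orthogonal projector onto the span of $\{H^{1/2}e_i:i\in S\}$.

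For $\pi\in[0,1]^n$ we write $S\sim\pi$ if each $i$ belongs to $S$ independently with probability $\pi_i$. For a set function $F$ we put $F[\pi]:=\E_{S\sim\pi}F(S)$.

\begin{definition}[Cover]
A \emph{cover with overlap $R$} is a list $\cB=(B_1,\dots,B_K)$ of subsets of $[n]$ with union $[n]$ and $|B_k|\le Rn/K$ for all $k$. Its preconditioner and its rate are
\[
W_\cB:=\sum_{k=1}^KH_{B_k}^\dagger,\qquad \rho(\cB):=\frac1K\lambda_{\min}(W_\cB H).
\]
\end{definition}

\subsection{Static Overlapping Blocks}

Algorithm~\ref{alg} shows the two methods that we compare. Option (i) is repartitioning as analyzed by \citet{ml}. Option (ii) is deterministic. Under option (ii), worker $k$ factors one submatrix, once. For a generalized linear model it stores only the data columns indexed by $B_k$, and the workers exchange only vectors.

\begin{algorithm}[h]
\caption{Block preconditioning with (i) dynamic partitioning or (ii) a static cover}
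\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f$, $H$, $x_0$, and for option (ii) a cover $\cB$
\FOR{$t=0,1,2,\dots$}
\STATE (i) let $B_1,\dots,B_K$ be a fresh random partition, or (ii) keep $(B_1,\dots,B_K)=\cB$
\STATE each worker $k$ computes $d_k=H_{B_k}^\dagger\nabla f(x_t)$
\STATE $x_{t+1}=x_t-\frac1K\sum_kd_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:conv}

We begin with quadratics, pass to smooth functions, and then state the general theorem from which both cases follow. Proofs are in the appendix.

\subsection{Quadratic Functions}

\begin{theorem}
\label{thm:main}
For every positive definite $H$ and every $K$ there is a cover $\cB$ with overlap $O(\log^4(n/\rho))$ such that
\[
\rho(\cB)\ge\rho\qquad\text{and}\qquad W_\cB\succeq\frac1{12}\,\E[H_\cP^{-1}].
\]
\end{theorem}

A random block contains a random coordinate, so $\rho\ge1/(n\kappa)$, where $\kappa$ is the condition number of $H$. The overlap is therefore always $O(\log^4(n\kappa))$.

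\begin{corollary}
\label{cor:acc}
Let $f(x)=\frac12x^\top Hx-c^\top x$, let $\varepsilon_t=f(x_t)-\min f$, and let $\cB$ be the cover of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Option (ii) satisfies $\varepsilon_t\le(1-\rho)^{2t}\varepsilon_0$ from every starting point. Option (i) has a starting point from which $\E\varepsilon_t\ge(1-\rho)^{2t}\varepsilon_0>0$ for all $t$.
\item[(b)] Conjugate gradients preconditioned by $W_\cB$ reaches relative error $\varepsilon$ in $O(\rho^{-1/2}\log(1/\varepsilon))$ parallel iterations.
\item[(c)] Accelerated block Gauss--Seidel, sampling uniformly from $\cB$, reaches expected relative error $\varepsilon$ in the $H$-norm with $O(\sqrt{K/\rho}\,\log(1/\varepsilon))$ block solves in total.
\end{enumerate}
\end{corollary}

Part (a) compares the true worst-case errors of the two options. Part (c) is the best value that the bound of \citet{tu} can take for uniformly random blocks, and here it holds for every matrix.

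\subsection{Smooth Functions and GLMs}

Suppose now that
\begin{equation}
f(x+d)\le f(x)+\nabla f(x)^\top d+\tfrac12d^\top Hd\qquad\text{for all }x,d.
\label{eq:smooth}
\end{equation}
For a generalized linear model with data matrix $A$, a smooth loss and a ridge penalty, $H$ is a positive combination of $A^\top A$ and $I$. The analysis of \citet{ml} rests on the expected decrease $\frac1{2K}\nabla f^\top\E[H_\cP^{-1}]\nabla f$. The static cover recovers this decrease at every point, up to a constant.

\begin{corollary}
\label{cor:smooth}
Under \eqref{eq:smooth}, option (ii) with the cover of Theorem~\ref{thm:main} satisfies
\[
f(x_t)-f(x_{t+1})\ge\frac1{24K}\nabla f(x_t)^\top\E[H_\cP^{-1}]\nabla f(x_t).
\]
If $f$ is also $\mu$-strongly convex in the $H$-norm, then $\varepsilon_t\le(1-\mu\rho)^t\varepsilon_0$, and Nesterov's method with the same preconditioner needs $O((\mu\rho)^{-1/2}\log(1/\varepsilon))$ iterations.
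\end{corollary}

\subsection{General Monotone Matrix Functions}
\label{sec:general}

The essential property of \eqref{eq:proj} is that it grows with $S$. In this subsection, $P$ is any map from subsets of $[n]$ to positive semidefinite $n\times n$ matrices with
\[
P(S)\preceq P(T)\ \text{ for }S\subseteq T,\qquad P([n])=I.
\]
This includes the projectors of block Kaczmarz methods, after padding with an identity block. The sampling probabilities $p\in(0,\frac12]^n$ may be non-uniform. We fix $\gamma\in(0,\frac12]$ and put
\[
L:=\log(n/\gamma),\qquad b:=\sum_ip_i+\frac nK.
\]

The first step replaces $p$ by a product measure with small support. It approximately preserves the mean of a given matrix function, apart from eigenvalues below a resolution $\delta$.

\begin{lemma}[Rounding]
\label{lem:round}
Let $Y$ be any set function with positive semidefinite $n\times n$ values such that $\tr Y[p]=1$ and $\tr Y(S)\le\beta$ for all $S$. Let $\delta\in[1/n,1]$ and $\ell=2+\log(\beta n)$. There is a random vector $\pi\in[0,\frac12]^n$ such that
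\begin{enumerate}
\item[(a)] $\E\,F[\pi]=F[p]$ for every set function $F$;
\item[(b)] $\E|\supp\pi|\le4500\,\ell^2\big(\sum_ip_i+2\ell/\delta\big)$;
\item[(c)] $\E\big\|(Y[\pi]+\delta I)^{1/2}-(Y[p]+\delta I)^{1/2}\big\|_F^2\le\frac1{500}$;
\item[(d)] $\E\big(\sqrt{\tr Y[\pi]+\delta}-\sqrt{1+\delta}\big)^2\le\frac1{500}$.
\end{enumerate}
\end{lemma}

The support depends only logarithmically on $\beta$, so $Y$ may be concentrated on very rare sets. We apply the lemma to the directions in which random blocks still exceed the blocks chosen so far. Each application gives a new block that either increases a determinant substantially or reduces the worst remaining excess. The process ends with the following.

\begin{lemma}[Domination]
\label{lem:dom}
If $K\ge L$, there are $N=O(KL)$ sets $C_1,\dots,C_N$, each of size $O(L^3b)$, such that
\[
\Pr_{S\sim p}\Big[P(S)\preceq200\Big(\gamma I+\sum_{j=1}^NP(C_j)\Big)\Big]\ge1-\gamma.
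\]
\end{lemma}

Relative to these sets, a typical block has bounded leverage. Ordinary sampling can then supply the rest of the average.

\begin{theorem}[Sparsification]
\label{thm:general}
There are sets $B_1,\dots,B_K$, each of size $O(L^4b)$, such that
\[
\E_{S\sim p}P(S)\preceq\frac3K\sum_{k=1}^KP(B_k)+2\gamma I.
\]
\end{theorem}

\section{Effect of Overlap}
\label{sec:effect}

We now examine which features of Theorem~\ref{thm:main} are unavoidable.

\subsection{Two Examples}

\emph{Uniform correlations.} Let $H=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^\top$. As $\alpha\to1$, the rate of every fixed partition tends to zero, while $\rho\ge(n/K-1)/(n-1)$ \citep{tu,ml}. Thus some overlap is needed.

\emph{Small dependent groups.} Let $H$ be a direct sum of copies of $I_g-(1-\epsilon)\mathbf 1\mathbf 1^\top/g$. Then $\rho$ is at least the probability that a random block contains a given group, which is about $K^{-g}$ for large $n$, whatever $\epsilon$ is. In contrast, if some group lies in no block of a cover, the rate of that cover tends to zero with $\epsilon$. A cover with overlap $R$ contains a randomly placed group in one of its blocks with probability at most $K(R/K)^g$. Hence a cover chosen without knowledge of $H$ needs $R=\Omega(K^{1-1/g})$. In particular, sampling blocks at random cannot prove Theorem~\ref{thm:main}.

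\subsection{A Lower Bound}

When the dependent groups intersect, even the best cover needs a growing overlap.

\begin{theorem}
\label{thm:lower}
Let $K\ge7$ be prime, let $n=K^2$, and let $\eta>0$. There is a positive definite $H$ with $\log(n/\rho)=O(K\log K)$ such that every cover with overlap $K/8$ has $\rho(\cB)\le\eta\rho$.
\end{theorem}

So retaining any fixed fraction of $\rho$ can require overlap $\Omega\big(\log(n/\rho)/\log\log(n/\rho)\big)$.

\subsection{One Shared Block}

Taking traces shows that $K\rho\le1$. When $K\rho$ is not far below $1$, the effect of repartitioning has an explicit description. For $T\subsetneq[n]$, let $H/T$ be the Schur complement obtained by eliminating the coordinates in $T$, and set
\[
\mu(T):=\lambda_{\min}\big(\diag(H/T)^{-1}\,H/T\big),\qquad \mu([n]):=1.
\]
This is the smallest eigenvalue under a partial Cholesky preconditioner with a diagonal remainder, as used by \citet{gondzio}.

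\begin{theorem}
\label{thm:shared}
The following hold for every positive definite $H$.
\begin{enumerate}
\item[(a)] If $T$ is a uniformly random set of size $\lfloor n/(2K)\rfloor$, then $K\rho\ge\frac13\E\mu(T)$.
\item[(b)] If $T$ contains each coordinate independently with probability $\min\{1,70\log n/(K^2\rho)\}$, then $\mu(T)\ge K\rho/16$ with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

Up to a logarithmic factor in the block size, repartitioning therefore attains $\rho=\Omega(1/K)$ exactly when eliminating one random block leaves a problem with $\mu(T)=\Omega(1)$.

\section{Conclusion}

The rate of random repartitioning can always be attained with a fixed data placement and polylogarithmic replication, and the fixed preconditioner can then be accelerated. The gain over static partitions thus comes from letting a coordinate appear in several blocks. It does not require moving data.

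Two questions remain. The correct power of the logarithm lies between $1$ and $4$. Moreover, our constants are large and our construction uses expectations over all blocks. A practical use would need a way to find a good cover at a cost comparable to that of a single solve.

\appendix

\section{Proofs for Section~\ref{sec:conv}}

We prove the statements of Section~\ref{sec:general} first and then deduce the others.

\subsection{Proof of Lemma~\ref{lem:round}}

\paragraph{An entropy inequality.}
Let $\Phi(A)=\tr(A\log A)$. For a random positive semidefinite matrix $A$ with finitely many values and mean $\bar A$, we have
\begin{equation}
\E\Phi(A)-\Phi(\bar A)\ge\E\|A^{1/2}-\bar A^{1/2}\|_F^2.
\label{eq:klein}
\end{equation}
This is a form of Klein's inequality. By continuity we may assume $\bar A\succ0$. The left side equals $\E\tr(A\log A-A\log\bar A-A+\bar A)$. Let $(a_j,u_j)$ and $(\bar a_k,v_k)$ be the eigenpairs of $A$ and $\bar A$. The trace equals
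\[
\sum_{j,k}\langle u_j,v_k\rangle^2\big(a_j\log(a_j/\bar a_k)-a_j+\bar a_k\big)
\ge\sum_{j,k}\langle u_j,v_k\rangle^2\big(\sqrt{a_j}-\sqrt{\bar a_k}\big)^2
=\|A^{1/2}-\bar A^{1/2}\|_F^2,
\]
where we used $\log x\ge1-1/x$ at $x=\sqrt{a_j/\bar a_k}$. This proves \eqref{eq:klein}.

The right side of \eqref{eq:klein} is at least the variance of $A^{1/2}$. For two values and $A^t=(1-t)A^0+tA^1$, this gives
\begin{equation}
(1-t)\Phi(A^0)+t\Phi(A^1)-\Phi(A^t)\ge t(1-t)\,\|(A^1)^{1/2}-(A^0)^{1/2}\|_F^2.
\label{eq:two}
\end{equation}
In this proof the superscripts $0$, $1$ and $t$ are indices.

\paragraph{The process.}
Let $\theta=4500\ell^2$. We choose $\pi_1,\dots,\pi_n$ in order. Once $\pi_1,\dots,\pi_i$ are chosen, define for $z\subseteq\{i+1,\dots,n\}$
\[
Y_i(z):=\E\,Y(S'\cup z),\qquad S'\subseteq[i],\quad S'\sim(\pi_1,\dots,\pi_i).
\]
Thus $Y_0=Y$ and $Y_n(\emptyset)=Y[\pi]$. Write $\E_z$ for the average over $z\sim(p_{i+1},\dots,p_n)$.

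At step $i$, put $Y^0(z)=Y_{i-1}(z)$, $Y^1(z)=Y_{i-1}(z\cup\{i\})$ and $Y^t=(1-t)Y^0+tY^1$. Define
\[
h_i:=p_i\,\E_z\|Y^1(z)^{1/2}-Y^0(z)^{1/2}\|_F^2,\qquad q_i:=\min\{1,\ \theta(p_i+h_i/\delta)\}.
\]
Set $\pi_i=p_i/q_i$ with probability $q_i$, and $\pi_i=0$ otherwise. Then $Y_i=Y^{\pi_i}$. Also $\pi_i\le\frac12$, because either $q_i=1$ or $q_i\ge\theta p_i$.

Let $\E_i$ denote the expectation over step $i$ given the past. We have $\E_i\pi_i=p_i$, and $F[\pi]$ is affine in each coordinate of $\pi$. This proves (a).

\paragraph{The size of the support.}
Let $\mathcal E_i=\E_z\Phi(Y_i(z))$ and $t=p_i/q_i$. Then
\begin{align*}
\mathcal E_{i-1}&=\E_z[(1-p_i)\Phi(Y^0)+p_i\Phi(Y^1)],\\
\E_i\mathcal E_i&=\E_z[(1-q_i)\Phi(Y^0)+q_i\Phi(Y^t)].
\end{align*}
Subtracting and using \eqref{eq:two}, we get
\[
\mathcal E_{i-1}-\E_i\mathcal E_i
=q_i\,\E_z\big[(1-t)\Phi(Y^0)+t\Phi(Y^1)-\Phi(Y^t)\big]\ge(1-t)h_i\ge h_i/2.
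\]
The eigenvalues of $Y(S)$ are at most $\beta$, so $\mathcal E_0\le\log\beta$. By \eqref{eq:klein} and (a), $\E\mathcal E_n\ge\Phi(Y[p])\ge-\log n$. Hence
\begin{equation}
\sum_i\E h_i\le2\log(\beta n)\le2\ell.
\label{eq:budget}
\end{equation}
Since $\E|\supp\pi|=\sum_i\E q_i$, this proves (b).

\paragraph{The change of the mean.}
Let $\sigma_i=\E_zY_i(z)$, so that $\sigma_0=Y[p]$ and $\sigma_n=Y[\pi]$. At step $i$, let $A^t=\E_zY^t(z)$ and $g(t)=\Phi(A^t+\delta I)$. Then $\sigma_{i-1}=A^{p_i}$ and $\sigma_i=A^{\pi_i}$. We bound $g''$ on $[0,\frac12]$.

Fix such a $t$, and work in an eigenbasis of $A^t+\delta I$. Its eigenvalues $\lambda_j$ lie in $[\delta,\beta+\delta]$. With $D=A^1-A^0$, the standard formula for the second derivative of a trace function is
\[
g''(t)=\sum_{j,k}D_{jk}^2\,\frac{\log\lambda_j-\log\lambda_k}{\lambda_j-\lambda_k},
\]
where the quotient is $1/\lambda_j$ if $\lambda_j=\lambda_k$. For $x>1$ we have $\frac{x\log x}{x-1}\le1+\log x$. Moreover $1+\log(1+\beta/\delta)\le\ell$. Therefore
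\[
g''(t)\le\ell\,\|D\|_t^2,\qquad\text{where}\quad\|D\|_t^2:=\sum_{j,k}\frac{D_{jk}^2}{\max(\lambda_j,\lambda_k)}.
\]

For $a\in\{0,1\}$, let $X_a$ be the wide matrix obtained by placing the blocks $\sqrt{\Pr(z)}\,Y^a(z)^{1/2}$ side by side, and let $U=X_1-X_0$. Then $A^a=X_aX_a^\top$ and $\|U\|_F^2=h_i/p_i$, and
\[
D=X_0U^\top+UX_0^\top+UU^\top.
\]
Since $X_0X_0^\top\preceq2A^t$, we have
\[
\|UX_0^\top\|_t=\|X_0U^\top\|_t\le\|(A^t+\delta I)^{-1/2}X_0U^\top\|_F\le\sqrt2\,\|U\|_F.
\]
Also $\|UU^\top\|_t\le\|U\|_F^2/\sqrt\delta$. By the triangle and Cauchy--Schwarz inequalities,
\[
g''(t)\le\ell\Big(2\sqrt2\,\|U\|_F+\frac{\|U\|_F^2}{\sqrt\delta}\Big)^2
\le9\ell\Big(\|U\|_F^2+\frac{\|U\|_F^4}{\delta}\Big)
=\frac{9\ell h_i}{p_i^2}\Big(p_i+\frac{h_i}\delta\Big).
\]
The conditional variance of $\pi_i$ is zero if $q_i=1$. Otherwise it is at most $p_i^2/q_i$, with $q_i=\theta(p_i+h_i/\delta)$. In both cases Taylor's theorem at $t=p_i$ gives
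\[
\E_i\Phi(\sigma_i+\delta I)-\Phi(\sigma_{i-1}+\delta I)\le\frac{9\ell h_i}{2\theta}.
\]
Summing over $i$ and using \eqref{eq:budget}, we obtain
\[
\E\Phi(Y[\pi]+\delta I)-\Phi(Y[p]+\delta I)\le\frac{9\ell^2}\theta=\frac1{500}.
\]
Now \eqref{eq:klein} gives (c).

For (d), keep the same process and read all entries of $X_a$ as one row vector. Then $X_aX_a^\top$ becomes the scalar $\tr A^a$, while $\|U\|_F$ is unchanged. The same computation for the $1\times1$ matrices $\tr\sigma_i$ gives (d). \qed

\subsection{Proof of Lemma~\ref{lem:dom}}

\paragraph{The potential.}
Let $\mathcal C$ be the set of all means $Z[p]$, where the set function $Z$ satisfies
\[
Z(S)\in w(S)\cdot\operatorname{conv}\{uu^\top:\ uu^\top\preceq P(S)\}\qquad\text{for all }S,
\]
for some weights with $0\le w(S)\le1/\gamma$ and $w[p]\le1$. The set $\mathcal C$ is convex and compact, and its elements have trace at most $1$. It contains a positive definite matrix, because $P([n])=I$.

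Let $s=\lceil\log n\rceil+1$ and $\alpha=1-1/s\in[\frac12,1)$. Since $n^{1/s}\le e$, every $A\succeq0$ satisfies
\begin{equation}
(\tr A)^\alpha\le\tr A^\alpha\le e\,(\tr A)^\alpha.
\label{eq:alpha}
\end{equation}
For $M\succeq\gamma I$, define
\[
V(M):=\max_{\sigma\in\mathcal C}\ \tr\big[(M^{-1/2}\sigma M^{-1/2})^\alpha\big].
\]
The objective depends only on the eigenvalues of $M^{-1}\sigma$, and it does not increase when $M$ increases. By \eqref{eq:alpha}, $V(\gamma I)\le e/\gamma$.

Call $M$ \emph{unfinished} if $\Pr_{S\sim p}[P(S)\not\preceq200M]>\gamma$.

\medskip\noindent\textbf{Claim.} \emph{If $M\succeq\gamma I$ is unfinished, then $V(M)\ge1$, and there is a set $C$ of size $O(L^3b)$ such that $M'=M+P(C)$ satisfies at least one of}
\begin{equation}
\log\det M'\ge\log\det M+\frac n{9K},\qquad\qquad V(M')\le e^{-1/(33s)}\,V(M).
\label{eq:progress}
\end{equation}

To prove the claim, apply the congruence by $M^{-1/2}$ to $M$, $P$ and $\mathcal C$. We may thus assume $M=I$, where now $P(S)\preceq I/\gamma$.

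For each $S$ with $P(S)\not\preceq200I$ there is a vector $u$ with $uu^\top\preceq P(S)$ and $\|u\|^2>200$. Let $w$ be the indicator of this event divided by its probability. This gives an element of $\mathcal C$ with trace above $200$, so $V:=V(I)\ge200^\alpha\ge1$. Let $\sigma=Z[p]$ attain $V$, let $w$ now denote its weights, and let $\tau=\tr\sigma$. By \eqref{eq:alpha}, $\tau\ge200e^{-2}>25$.

\paragraph{Choosing the new set.}
Apply Lemma~\ref{lem:round} with $Y=Z/\tau$, $\beta=\gamma^{-2}$ and $\delta=K/n$. Then $\ell=O(L)$. Consider the three nonnegative random variables in (b)--(d), together with $w[\pi]$, whose mean is at most $1$ by (a). By Markov's inequality there is an outcome in which each of the four is at most five times the bound on its mean. Fix this outcome and let $C=\supp\pi$. Then $|C|=O(L^3b)$, $w[\pi]\le5$, and
\begin{equation}
\big\|(Y[\pi]+\delta I)^{1/2}-(\sigma/\tau+\delta I)^{1/2}\big\|_F\le0.1,
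\qquad
\tr Y[\pi]\ge\big(\sqrt{1+\delta}-0.1\big)^2-\delta\ge0.7.
\label{eq:close}
\end{equation}

Let $\Pi$ be the spectral projector of $P(C)$ for the eigenvalues that are at least $1$. If $S\subseteq C$ and $uu^\top\preceq P(S)$, then $uu^\top\preceq P(C)$ by monotonicity, and so $\|(I-\Pi)u\|^2\le1$. Hence $\tr((I-\Pi)Y(S))\le w(S)/\tau$ for all $S\subseteq C$. A set $S\sim\pi$ always lies in $C$, so
\[
\tr(\Pi Y[\pi])\ge0.7-w[\pi]/\tau\ge0.5.
\]
By \eqref{eq:close}, $\|\Pi(\sigma/\tau+\delta I)^{1/2}\|_F\ge\sqrt{0.5}-0.1>0.6$. Squaring gives
\[
\frac{\tr(\Pi\sigma)}\tau+\frac Kn\tr\Pi\ge\frac13.
\]
Note that $M'\succeq I+\Pi$. If $\tr\Pi\ge n/(6K)$, then $\log\det M'\ge\frac{n\log2}{6K}\ge\frac n{9K}$, which is the first alternative in \eqref{eq:progress}.

\paragraph{The second alternative.}
Otherwise $\tr(\Pi\sigma)\ge\tau/6$. Since $\sigma^\alpha\succeq\tau^{\alpha-1}\sigma$, \eqref{eq:alpha} yields
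\begin{equation}
\tr(\Pi\sigma^\alpha)\ge\frac{\tau^\alpha}6\ge\frac V{6e}.
\label{eq:mass}
\end{equation}
The maximizer $\sigma$ is positive definite. Indeed, if it were singular, moving a fraction $\epsilon$ toward a positive definite element of $\mathcal C$ would gain order $\epsilon^\alpha$ and lose only $O(\epsilon)$. First-order optimality therefore gives
\[
\tr(\sigma^{-1/s}\sigma')\le V\qquad\text{for all }\sigma'\in\mathcal C.
\]
Let $Q=(I+\Pi)^{-1/2}$. We have $\frac1{2\alpha}=\frac1{2(s-1)}+\frac12$. H\"older's inequality for Schatten norms, applied to the product $Q\sigma'^{1/2}=(Q\sigma^{1/(2s)})(\sigma^{-1/(2s)}\sigma'^{1/2})$, gives
\[
\tr\big[(Q\sigma'Q)^\alpha\big]\le\Big(\tr\big[(Q\sigma^{1/s}Q)^{s-1}\big]\Big)^{1/s}\,V^\alpha.
\]
For a unit vector $v$ we have $\|Qv\|\le1$, so Jensen's inequality gives $(v^\top Q\sigma^{1/s}Qv)^{s-1}\le v^\top Q\sigma^\alpha Qv$. Sum this over an orthonormal eigenbasis of $Q\sigma^{1/s}Q$. With $Q^2=I-\Pi/2$ and \eqref{eq:mass}, we obtain
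\[
\tr\big[(Q\sigma^{1/s}Q)^{s-1}\big]\le\tr(Q^2\sigma^\alpha)\le\Big(1-\frac1{12e}\Big)V.
\]
Thus $V(M')\le V(I+\Pi)\le(1-\frac1{12e})^{1/s}V\le e^{-1/(33s)}V$. This proves the claim.

\paragraph{Counting the steps.}
Return to the original normalization. Start from $M=\gamma I$, and apply the claim as long as $M$ is unfinished. In every step $\det M$ does not decrease and $V(M)$ does not increase. Since $1\le V\le e/\gamma$ before each step, at most $1+33s\log(e/\gamma)=O(L^2)$ steps satisfy the second alternative. After $N$ steps we have $M\preceq(N+1)I$, so at most $9K\log((N+1)/\gamma)$ of them satisfy the first. Hence
\[
N\le9K\log\frac{N+1}\gamma+O(L^2).
\]
Because $L\le K\le n$, the process stops after $N=O(KL)$ steps. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

If $K<L$, take $B_k=[n]$ for all $k$. Otherwise take the sets of Lemma~\ref{lem:dom}, and add empty sets until $N$ is a positive multiple of $K$. For $S\sim p$, define
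\[
\bar M=\frac1N\Big(\gamma I+\sum_jP(C_j)\Big),\qquad
X=P(S)\,\mathbf 1\{P(S)\preceq200N\bar M\}+\bar M.
\]
Then $0\preceq X\preceq r\,\E X$ with $r=200N+1$. Since $P(S)\preceq I$, we also have $\E X\succeq P[p]-\gamma I+\bar M$.

We use the matrix Chernoff inequality \citep{tropp} in the following form. If $0\preceq X\preceq r\,\E X$ and $\E X\succ0$, then the average of $N'$ independent copies of $X$ dominates $\frac12\E X$, except with probability at most $ne^{-N'/(8r)}$. Let $N'=O(KL^2)$ be a multiple of $K$ with $N'\ge8r\log(4n)$, and let $S_1,\dots,S_{N'}$ be the sampled sets. The failure probability is at most $\frac14$.

Distribute the sets $C_j$ evenly among the $K$ workers, and likewise the sets $S_a$. Let $B_k$ be the union of the sets given to worker $k$. The sets $C_j$ contribute $O(L)\cdot O(L^3b)$ elements to $B_k$. The total size of its sets $S_a$ is a sum of independent Bernoulli variables with mean $m=O(L^2b)$. By the scalar Chernoff bound, this sum exceeds $6m+\log_2(4K)$ with probability at most $1/(4K)$. So there is an outcome in which the matrix bound holds and $|B_k|=O(L^4b)$ for all $k$.

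Let $\bar P=\frac1K\sum_kP(B_k)$. By monotonicity, $\frac1{N'}\sum_aP(S_a)\preceq\bar P$ and $\bar M\preceq\bar P+\gamma I$. The first inequality gives
\[
\bar P+\bar M\succeq\tfrac12\big(P[p]-\gamma I+\bar M\big).
\]
With the second, we conclude that $P[p]\preceq2\bar P+\bar M+\gamma I\preceq3\bar P+2\gamma I$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

From now on $P$ is the projector \eqref{eq:proj}. Let $G=\E P(S)$ for a uniformly random set $S$ of size $n/K$. Then
\[
G=\tfrac1KH^{1/2}\,\E[H_\cP^{-1}]\,H^{1/2},\qquad\rho=\lambda_{\min}(G)\le\frac{\tr G}n=\frac1K.
\]
Let $G_q=P[(q,\dots,q)]$. If a binomial distribution has an integer mean, then that mean is a median \citep{kb}. So a set sampled with $q=1/K$ has size at least $n/K$ with probability at least $\frac12$. Given its size, it is uniformly distributed. Monotonicity gives
\begin{equation}
G_{1/K}\succeq G/2.
\label{eq:bern}
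\end{equation}

If $K<32$, take $B_k=[n]$ for all $k$. Otherwise let $S_1,\dots,S_{16}$ be independent sets sampled with $q=1/K$, and let $S$ be their union. Its inclusion probability is at most $16/K$. For a unit vector $x$, the vector $y=(I-P(S_{16}))\cdots(I-P(S_1))x$ differs from $x$ by an element of the range of $P(S)$. Hence
\[
\E\|(I-P(S))x\|^2\le\E\|y\|^2\le(1-\rho/2)^{16}\le1-4\rho,
\]
where the last step uses $8\rho\le1$. Thus $G_{16/K}\succeq4\rho I$.

Apply Theorem~\ref{thm:general} with $p_i=16/K$ and $\gamma=\rho/8$. The blocks have size $O(\frac nK\log^4(n/\rho))$, and $\bar P=\frac1KH^{1/2}W_\cB H^{1/2}$ satisfies
\[
3\bar P\succeq G_{16/K}-\frac\rho4I.
\]
The right side dominates $3\rho I$, so $\rho(\cB)\ge\rho$. In particular, the blocks cover $[n]$. By \eqref{eq:bern} the right side also dominates $G/2-G/4$, so $\bar P\succeq G/12$. \qed

\subsection{Proofs of Corollaries~\ref{cor:acc} and~\ref{cor:smooth}}

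We have $\rho I\preceq\bar P\preceq I$. For a quadratic with minimizer $x^\star$, let $y_t=H^{1/2}(x_t-x^\star)$, so that $\varepsilon_t=\frac12\|y_t\|^2$. Option (ii) gives $y_t=(I-\bar P)^ty_0$, and option (i) gives $\E y_t=(I-G)^ty_0$. Part (a) follows, by taking $y_0$ to be a bottom eigenvector of $G$ and applying Jensen's inequality for the lower bound. Part (b) is the standard bound for conjugate gradients at condition number at most $1/\rho$.

For (c) we use Theorem~3.5 of \citet{tu}. For independent, identically distributed blocks $B$, put
\[
\Gamma=\E H_B^\dagger,\qquad\lambda=\lambda_{\min}(\Gamma H),\qquad\nu=\lambda_{\max}\big(\E(\Gamma^{-1/2}H_B^\dagger\Gamma^{-1/2})^2\big).
\]
If $\lambda>0$, their method has expected relative $H$-norm error at most $\sqrt2\,(1-\sqrt{\lambda/\nu})^{t/2}$ after $t$ steps. For $B$ uniform in $\cB$ we have $\lambda\ge\rho$. Also $H_B^\dagger\preceq K\Gamma$, which gives $\nu\le K$.

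For Corollary~\ref{cor:smooth}, let $J=KW_\cB^{-1}$, so that $\rho J\preceq H\preceq J$. Option (ii) is gradient descent with unit step in the $J$-norm, and $f$ is $1$-smooth in that norm. Each step therefore decreases $f$ by at least $\frac1{2K}\nabla f^\top W_\cB\nabla f$, and Theorem~\ref{thm:main} gives the stated inequality. Under the additional assumption, $f$ is $\mu\rho$-strongly convex in the $J$-norm. The standard rates of gradient descent and of Nesterov's method complete the proof. \qed

\section{Proofs for Section~\ref{sec:effect}}

\subsection{Proof of Theorem~\ref{thm:lower}}

Identify $[n]$ with the affine plane over $\mathbb F_K$. Choose half of its $K+1$ parallel classes, and keep $K-1$ lines from each. This gives a family $\mathcal L$ of $(n-1)/2$ lines. The normalized indicators of these lines have inner product $0$ within a class and $1/K$ across classes. Their Gram matrix therefore dominates $I-\frac{K-1}KI=I/K$.

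Perturb the nonzero entries slightly to obtain vectors $v_l$, $l\in\mathcal L$, whose nonzero entries are algebraically independent, whose norms are at most $1$, and whose Gram matrix dominates $I/(2K)$. Let $\cN$ be their span and $\Pi$ the projector onto $\cN$. For $\epsilon\in(0,1)$, set
\[
H=\epsilon\Pi+(I-\Pi).
\]

\paragraph{The rate of repartitioning.}
Given $w\in\R^n$, expand $\Pi w=\sum_lc_lv_l$, and split $(I-\Pi)w$ along the lines of an unused parallel class. This writes $w=\sum_Sw_S$ over distinct sets $S$ of size $K=n/K$, with $w_S$ supported on $S$ and
\[
\sum_S\|w_S\|_H^2\le\epsilon\|c\|^2+\|(I-\Pi)w\|^2\le2K\|w\|_H^2.
\]
For $x=H^{1/2}w$ we have $\|x\|^2=\sum_S\langle P(S)x,H^{1/2}w_S\rangle$. By Cauchy--Schwarz, $\sum_S\|P(S)x\|^2\ge\|x\|^2/(2K)$. Hence $\rho\ge1/\big(2K\binom nK\big)$, and $\log(n/\rho)=O(K\log K)$ for every $\epsilon$.

\paragraph{The rate of a cover.}
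Let $|B|\le n/8$, and let $\cN_B$ be the space of vectors in $\cN$ supported on $B$. The rank of a matrix with algebraically independent nonzero entries is the size of a maximum matching in its pattern. Apply this to the matrix $(v_l)$ with the rows in $B$ deleted. The deficiency form of Hall's theorem gives
\[
\dim\cN_B=\max_{\mathcal L'\subseteq\mathcal L}\Big(|\mathcal L'|-\Big|\bigcup\mathcal L'\setminus B\Big|\Big).
\]
Two lines share at most one point, so by Cauchy--Schwarz any $t$ lines cover at least $tK^2/(t+K)$ points. If $\dim\cN_B>0$ and the maximum is attained by $t$ lines, then $t\ge\dim\cN_B$ and
\[
\psi(t):=\frac{tK^2}{t+K}-t<|B|\le\frac{K^2}8.
\]
The function $\psi$ is concave. For $K\ge7$ it is at least $K^2/8$ both at $t=K/3$ and at $t=K^2/2$. Therefore $\dim\cN_B\le t<K/3$.

It follows that for a cover with overlap $K/8$, the spaces $\cN_{B_k}$ span fewer than $n/3<\dim\cN$ dimensions. Choose a unit vector $r\in\cN$ orthogonal to all of them. Since $H=(1-\epsilon)(I-\Pi)+\epsilon I$, the matrix $\epsilon H_B^\dagger$ tends to the projector onto $\cN_B$ as $\epsilon\to0$. Thus
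\[
K\rho(\cB)\le\frac{r^\top W_\cB r}{r^\top H^{-1}r}=\sum_k\epsilon\,r^\top H_{B_k}^\dagger r\longrightarrow0.
\]
There are finitely many covers, and $\rho$ is bounded below independently of $\epsilon$. A sufficiently small $\epsilon$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:shared}}

Let $\Delta_i(T)=\|(I-P(T))H^{1/2}e_i\|^2$. This equals $(H/T)_{ii}$ for $i\notin T$, and it is zero for $i\in T$. By the variational definition of the Schur complement, for $T\ne[n]$ the number $\mu(T)$ is the largest $\mu$ with $H\succeq\mu\diag(\Delta_i(T))$. In particular, $\mu(T)$ is nondecreasing in $T$. It is also at most $1$.

\paragraph{Part (a).}
Order the coordinates at random, let $T_j$ be the first $j$ of them, and put $m=n/K$. For $i\notin T_j$, let $u_i$ be the unit vector in the direction of $(I-P(T_j))H^{1/2}e_i$. These vectors span the range of $I-P(T_j)$, and the smallest eigenvalue of their Gram matrix is $\mu(T_j)$. Hence
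\[
\E\big[P(T_{j+1})-P(T_j)\,\big|\,T_j\big]=\frac1{n-j}\sum_{i\notin T_j}u_iu_i^\top
\succeq\frac{\mu(T_j)}n\big(I-P(T_j)\big)\succeq\frac1n\big(\mu(T_j)I-P(T_j)\big).
\]
Take expectations and sum over the $c\ge m/2$ indices $j$ with $\lfloor m/2\rfloor\le j<m$. This gives $G\succeq\frac cn(\E\mu(T)\,I-G)$. Therefore $\rho\ge\frac c{n+c}\E\mu(T)\ge\frac1{3K}\E\mu(T)$.

\paragraph{Part (b).}
Let $\delta=K\rho/16$, and let $Z$ contain each coordinate independently with probability $2/K$. Choose $\tau_i>0$ with
\[
\Pr[\Delta_i(Z\setminus\{i\})<\tau_i]\le\delta\le\Pr[\Delta_i(Z\setminus\{i\})\le\tau_i].
\]
Both $\rho$ and $\mu(T)$ are invariant under rescaling of the coordinates, so we may assume $\tau_i=1$ for all $i$. Let $\lambda=\lambda_{\min}(H)$, with unit eigenvector $v$. We first show that $\lambda\ge\delta$.

Let $S$ keep each element of $Z$ independently with probability $\frac12$. Split the restriction of $v$ to $Z$ as $a+a'$, where $a$ carries the coordinates with $\Delta_i(Z\setminus\{i\})\ge1$. The event $i\in Z$ is independent of $Z\setminus\{i\}$, so $\E\|a\|^2\le2/K$ and $\E\|a'\|^2\le2\delta/K$.

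Let $\tilde a$ be $a$ with its signs reversed outside $S$. Then $a^\top H_S^\dagger a=\tilde a^\top H_S^\dagger\tilde a\le\tilde a^\top H_Z^\dagger\tilde a$. Given $Z$, the signs are independent and uniform, and $(H_Z^\dagger)_{ii}=1/\Delta_i(Z\setminus\{i\})$ for $i\in Z$. Hence $\E[a^\top H_S^\dagger a\mid Z]\le\|a\|^2$. We also have $a'^\top H_S^\dagger a'\le\|a'\|^2/\lambda$. By \eqref{eq:bern},
\[
\frac\rho2\le v^\top G_{1/K}v=\lambda\,\E[v^\top H_S^\dagger v]
\le2\lambda\,\E\|a\|^2+2\,\E\|a'\|^2\le\frac{4(\lambda+\delta)}K.
\]
This gives $\lambda\ge K\rho/8-\delta=\delta$.

If $T=[n]$ there is nothing to prove, so assume that the inclusion probability is below $1$. Then $T$ can be coupled to contain $\lceil2\log n/\delta\rceil$ independent copies of $Z$. For each $i$ we get $\Pr[\Delta_i(T)>1]\le n^{-2}$. So with probability at least $1-1/n$ we have $H\succeq\delta I\succeq\delta\diag(\Delta_i(T))$, which means $\mu(T)\ge\delta$. \qed

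\end{document}
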